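# Gradient-Norm Minimization Beyond Dual Pairs: Rigidity for Symmetric Norms and Sharp Exponents in $\ell_p$ and Schatten Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be convex, with a gradient that is $L$-Lipschitz from a norm $X$ to a norm $Y$ and a minimizer within $X$-distance $R$ of the initial point. We study the number of value-gradient queries needed to reach $\|\nabla f(x)\|_Y\le\varepsilon$, where $\varepsilon\le(1-\eta)LR$ and $\eta>0$ is fixed. Dimension-free bounds are known when $Y$ is the dual of $X$. We prove that, among symmetric vector and matrix norms, duality up to bounded distortion is also necessary. If $D$ is the distortion between $Y$ and $X^*$, every randomized method needs $\Omega(\eta D^{c})$ queries for an absolute $c>0$, whereas $O(DLR/\varepsilon)$ queries suffice.

For $\ell_p\to\ell_s$ and the corresponding Schatten pairs, with $(p,s)\ne(1,\infty)$, we determine the deterministic complexity whenever the resulting bound is at most $d$, the vector length or matrix order. The bounds match up to constants, apart from one logarithm for non-dual vector pairs with $s>p$. In this range the complexity is $\Theta(d^{1/5}(LR/\varepsilon)^{2/5})$ for the maximum norm and $\Theta(d^{1/4}(LR/\varepsilon)^{1/2})$ for the spectral norm. Finally, if every linear tilt of $f$ of size at most $\varepsilon$ has a minimizer within distance $R$, the dependence on $D$ becomes polylogarithmic, for arbitrary norms.

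## 1 Introduction

A gradient-norm guarantee involves one norm for points and another for gradients. The existing theory ties them together by assuming that the gradient is Lipschitz from a norm to its dual. This section removes that tie, fixes the query model, and states what the complexity becomes.

Non-dual pairs arise naturally. Let $f(x)=\sum_i\varphi_i((Ax)_i)$, where $0\le\varphi_i''\le1$ and the absolute row and column sums of $A$ are at most one. Then $\nabla f$ is $1$-Lipschitz from the maximum norm to itself. If a minimizer has bounded entries and we want every partial derivative to be small, none of the problem's constants involves the dimension. One might therefore expect a dimension-free query bound under these three hypotheses. We show that no such bound exists.

### 1.1 Problem, oracle model, and literature

The ambient space is $\mathbb R^d$, or $\mathbb R^{d\times d}$ with the trace pairing. Let $\|\cdot\|_X$ and $\|\cdot\|_Y$ be norms on it, with duals $\|\cdot\|_{X^*}$ and $\|\cdot\|_{Y^*}$. Given $L,R>0$ and $x_0$, we consider differentiable convex functions such that

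$$\|\nabla f(x)-\nabla f(y)\|_Y\le L\|x-y\|_X\qquad\text{for all }x,y,\tag{1.1}$$

and such that some minimizer $x^*$ satisfies

$$\|x_0-x^*\|_X\le R.\tag{1.2}$$

The goal is a point with $\|\nabla f(x)\|_Y\le\varepsilon$. Since $\|\nabla f(x_0)\|_Y\le LR$, we assume throughout that $\Lambda:=LR/\varepsilon>1$.

**Definition 1.1** (Query model). A method knows $X,Y,x_0,L,R,\varepsilon$. A query at any point returns the value and gradient of $f$ there. Exact computation with known data is free, and the output need not have been queried. We write $\mathrm{Comp}^{\rm det}$ for the smallest query budget with which a deterministic method solves every instance. We write $\mathrm{Comp}^{\rm rand}$ for the smallest budget with which a randomized method solves each instance with probability at least $2/3$.

Our lower bounds also hold for any oracle whose answer depends only on $f$ near the query point. The departure from duality is measured by

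$$D_1=\max_{g\ne0}\frac{\|g\|_{X^*}}{\|g\|_Y},\qquad D_2=\max_{g\ne0}\frac{\|g\|_Y}{\|g\|_{X^*}},\qquad D=D_1D_2 .\tag{1.3}$$

Thus $D=1$ exactly when $Y$ is a multiple of $X^*$. A norm on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes. A matrix norm is *symmetric* if it is a symmetric norm of the singular values. The Schatten norms $\mathsf S_p$ are examples. We write $u'$ for the exponent conjugate to $u$.

For the dual pair $\ell_p\to\ell_{p'}$, the known bounds are $O_p(\Lambda^{1/2})$ when $1<p\le2$ [10] and $O_p(\Lambda^{p/(p+2)})$ when $2<p<\infty$ [7, 19, 21]. The manuscript [7], which is our starting point, extends the latter bound to $\mathsf S_p$. Its Remarks 5.1 and 5.3 use norm conversion to single out the dual norm as the dimension-free target, and note that conversion gives no oracle lower bound. Conversion also does not show what happens when the Lipschitz hypothesis is changed along with the target, as in (1.1).

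### 1.2 Main results and scope

The first theorem characterizes the symmetric pairs that admit a dimension-free guarantee.

**Theorem 1.2** (Rigidity of duality). *There are absolute constants $c,C>0$ with the following property. Let $X,Y$ be symmetric norms, $0<\eta<1$, and $0<\varepsilon\le(1-\eta)LR$. Then*

$$c\,\eta\,D^{c}\le\mathrm{Comp}^{\rm rand}\le\mathrm{Comp}^{\rm det}\le C\,D\Lambda .$$

*The upper bound holds for arbitrary norms.*

At any fixed $\Lambda>1$, a family of symmetric pairs therefore has bounded complexity if and only if it has bounded distortion. If $D\to\infty$, no fixed number of queries improves the trivial guarantee $LR$ even by one percent.

For $\ell_p\to\ell_s$ and $\mathsf S_p\to\mathsf S_s$ we obtain the exact exponents. Put

$$\delta=\Big|\frac1p+\frac1s-1\Big|,\qquad\sigma=\min\Big\{1,\ 1+\frac1p-\frac1s\Big\}.\tag{1.4}$$

In both cases $D=d^\delta$.

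**Theorem 1.3** (Vector and Schatten exponents). *Fix $p,s\in[1,\infty]$ with $(p,s)\ne(1,\infty)$, and fix $0<\eta<1$. Define*

$$\frac1\beta=\begin{cases}1+\sigma+\delta/2&\text{for }(X,Y)=(\ell_p,\ell_s),\\ 1+\sigma/2+\min\{1,\sigma+\delta\}/2&\text{for }(X,Y)=(\mathsf S_p,\mathsf S_s),\end{cases}\qquad\mathcal N=\big(d^{\delta/2}\Lambda\big)^{\beta}.$$

*If $0<\varepsilon\le(1-\eta)LR$ and $\mathcal N\le d$, then*

$$c_{p,s,\eta}\,\mathcal N\le\mathrm{Comp}^{\rm det}\le C_{p,s}\,\mathcal N,$$

*except that the upper bound has an extra factor $\log(2d)$ for vector pairs with $s>p$ and $s\ne p'$.*

Some values of $\mathcal N$ follow.

| $(p,s)$ | Vectors | Matrices |
|---|---|---|
| $(p,p')$, $2\le p<\infty$ | $\Lambda^{p/(p+2)}$ | $\Lambda^{p/(p+2)}$ |
| $(\infty,\infty)$ or $(1,1)$ | $d^{1/5}\Lambda^{2/5}$ | $d^{1/4}\Lambda^{1/2}$ |
| $(4,4)$ | $d^{1/9}\Lambda^{4/9}$ | $d^{1/8}\Lambda^{1/2}$ |
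| $(2,1)$ | $d^{1/7}\Lambda^{4/7}$ | $d^{1/7}\Lambda^{4/7}$ |

The first row is the known dual case. For the maximum norm, an optimal Euclidean method followed by norm conversion uses $O(d^{1/4}\Lambda^{1/2})$ queries, and the second row improves both exponents. That row also shows that matrices can be polynomially harder than vectors, so diagonal instances no longer determine the Schatten complexity.

The last theorem identifies the source of the difficulty: a small tilt of $f$ may move its minimizers far away.

**Theorem 1.4** (Stable solvability). *Let $X,Y$ be arbitrary norms, and let $f$ be convex and satisfy* (1.1). *Suppose that every $g$ with $\|g\|_Y\le\varepsilon$ equals $\nabla f(x)$ for some $x$ with $\|x-x_0\|_X\le R$. Put $J=\lceil7\log(2D\Lambda)\rceil$. Then a deterministic method finds $x$ with $\|\nabla f(x)\|_Y\le\varepsilon$ in $O(J^2\Lambda)$ queries. For the pairs of Theorem 1.3, $O_{p,s}\big(J(J\Lambda)^{1/(1+\sigma)}\big)$ queries suffice.*

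**Contributions and proof mechanism.** The main contribution is the hard instance. Its gradient contains a constant force slightly larger than $\varepsilon$, which a *switch* turns off over a distance of almost $R$ in a hidden direction. A convex switch of this kind requires a large variation in function value. When $D$ is large, that variation can be placed in directions that $Y$ barely sees. One chain of hidden functionals, the *lock*, conceals the switch. A second chain, the *brake*, prevents the method from absorbing the force by moving along it.

The sharp upper bounds use the symmetry of the Hessian to obtain ordinary smoothness in an intermediate norm. A level method then reduces the objective gap, and accumulated norm penalties convert that gap into a gradient bound.

## 2 Search geometry and the one-stage routine

This section provides an intermediate smoothness norm, rules for locating a point from separating cuts, and a routine that contracts a composite gap. The proofs are collected in Section 2.1.

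We call $f$ *$L_W$-smooth* for a norm $W$ if $\nabla f$ is $L_W$-Lipschitz from $W$ to $W^*$. For the pairs of Theorem 1.3, set

$$r=s',\qquad\frac1m=\frac12\Big(\frac1p+\frac1r\Big),\qquad p_-=\min\{p,r\},\qquad p_+=\max\{p,r\}.\tag{2.1}$$

Then $m>1$, $\ 1/p_--1/m=1/m-1/p_+=\delta/2$, and $\min\{1/m,1/2\}=\sigma/2$. Moreover, $m\ge2$ exactly when $s\le p$.

**Lemma 2.1** (Intermediate smoothness). *If* (1.1) *holds for $(\ell_p,\ell_s)$, then $f$ is $2L$-smooth for $\ell_m$. The same holds for Schatten norms.*

**Definition 2.2** (Searchable norm). Let $0\le\alpha\le1$. A norm $Z$ is *$(\Gamma,\alpha)$-searchable relative to $W$, up to horizon $N$,* if $\|\cdot\|_W\le\Gamma\|\cdot\|_Z$ and the following holds for every $n\le N$. A deterministic rule proposes points $z_1,\dots,z_n$, receives after each $z_i$ an arbitrary reply $g_i$ with $\|g_i\|_{W^*}\le1$, and guarantees

$$\min_{i\le n}\langle g_i,z_i-x\rangle<\Gamma n^{-\alpha}\qquad\text{whenever }\|x\|_Z\le1 .$$

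The property is preserved if the norm $Z$ is increased or the norm $W$ is decreased.

**Lemma 2.3** (Search rules). *The following parameters $(\Gamma,\alpha)$ are valid up to any horizon $N$.*

1. *$(2\Gamma_0,0)$, whenever $\|\cdot\|_W\le\Gamma_0\|\cdot\|_Z$.*
2. *$(C_u,\min\{1/u,1/2\})$, for $Z=W=\ell_u$ or $\mathsf S_u$ with $1<u\le\infty$.*
3. *$(100,1/t)$, for $Z=\ell_t$ and $W=\ell_2$ with $1\le t\le2$.*
4. *$(C_m\log^{3/2}(2dN),\ 1/2+1/t-1/m)$, for $Z=\ell_t$ and $W=\ell_m$ with $1\le t<m<2$.*

**Lemma 2.4** (Gap contraction). *Let $f$ be convex and $L_W$-smooth, and let $Z$ be $(\Gamma,\alpha)$-searchable relative to $W$ up to horizon $N$. Let $H$ be a known closed proper convex function. Suppose that $F=f+H$ has a minimizer within $Z$-distance $\rho$ of a known point $\bar x$, and that a known point $y_0$ satisfies $F(y_0)-\min F\le\Delta$. If*

$$Q:=L_W\Gamma^2\rho^2/\Delta\le400N^{1+2\alpha},$$

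*then $C(1+Q^{1/(1+2\alpha)})$ queries suffice to find $y$ with $F(y)-\min F\le3\Delta/4$. The constant $C$ is absolute.*

### 2.1 Proofs of the one-stage ingredients

*Proof of Lemma 2.1.* Mollification preserves (1.1), so we may assume that $f$ is twice differentiable and then pass to the limit. Each Hessian has norm at most $L$ from $\ell_p$ to $\ell_s$. It is self-adjoint, so it also has norm at most $L$ from $\ell_r$ to $\ell_{p'}$. Complexification at most doubles both norms. Riesz–Thorin interpolation at the midpoint gives norm at most $2L$ from $\ell_m$ to $\ell_{m'}$. Schatten classes obey the same interpolation theorem [20]. □

*Proof of Lemma 2.3.* For part 1, always propose $0$. This also proves part 2 for $u=\infty$.

*Part 2.* Let $\tau=\min\{u',2\}$ and $\Phi(G)=\|G\|_{u'}^\tau$. The uniform smoothness inequalities for $\ell_{u'}$ and $\mathsf S_{u'}$ [2] give

$$\Phi(G+g)+\Phi(G-g)\le2\Phi(G)+K\Phi(g),$$

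where $K$ depends only on $u$. By convexity, $\Phi(G+g)\le\Phi(G)+\langle\nabla\Phi(G),g\rangle+K$ when $\|g\|_{u'}\le1$.

Put $G_i=g_1+\dots+g_i$ and $\lambda=n^{1/\tau-1}$, and propose $z_i=-\lambda\nabla\Phi(G_{i-1})$. For $\|x\|_u\le1$,

$$\sum_{i\le n}\langle g_i,z_i-x\rangle\le\lambda Kn-\lambda\|G_n\|_{u'}^\tau+\|G_n\|_{u'}\le(K+1)n^{1/\tau}.$$

Divide by $n$ and use $1-1/\tau=\min\{1/u,1/2\}$.

*Part 3.* Let $\nu_0$ be the probability measure with density proportional to $\exp(-n\|x\|_t^t/10)$. Its coordinates are independent and symmetric, with variance at most $2(10/n)^{2/t}$. Put $\gamma=10(10/n)^{1/t}\le100n^{-1/t}$. Propose the barycenter $z_i$ of $\nu_{i-1}$, and set

$$d\nu_i=e^{-\psi_i}\,d\nu_{i-1},\qquad\psi_i(x)=\big(1+\langle g_i,x-z_i\rangle/\gamma\big)_+ .$$

These measures are log-concave. Hence every closed halfspace containing the barycenter has at least a fraction $1/e$ of the mass [15]. Since $\psi_i\ge1$ on such a halfspace, each round multiplies the total mass by at most $1-e^{-1}(1-e^{-1})<e^{-1/4}$.

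Suppose that $\|x\|_t\le1$ and $\langle g_i,z_i-x\rangle\ge\gamma$ for all $i$, and let $\xi\sim\nu_0$. Then

$$\mathbb E\psi_i(x+\xi)\le\mathbb E\langle g_i,\xi\rangle_+/\gamma\le1/10 .$$

Symmetry and the inequality $|a+b|^t+|a-b|^t\le2|a|^t+2|b|^t$ give $\mathbb E(\|x+\xi\|_t^t-\|\xi\|_t^t)\le1$. By a change of variables and Jensen's inequality, the total mass of $\nu_n$ is

$$\mathbb E\exp\Big(-\frac n{10}\big(\|x+\xi\|_t^t-\|\xi\|_t^t\big)-\sum_i\psi_i(x+\xi)\Big)\ge e^{-n/5}.$$

This contradicts the upper bound $e^{-n/4}$.

*Part 4.* Write $\lambda=\log(2dN)$, and let constants depend on $m$. Let $K_0$ be the product of the unit balls of $\ell_1$ and $\ell_m$. Splitting entries at magnitude $n^{-1/t}$ expresses every $x$ with $\|x\|_t\le1$ as

$$x=T(y,y'):=n^{1-1/t}y+n^{1/m-1/t}y',\qquad(y,y')\in K_0 .$$

Choose $\varrho:K_0\to[0,C\lambda]$ that is $1$-strongly convex for $(\|y\|_1^2+\|y'\|_m^2)^{1/2}$. A weighted sum of $\|y\|_{1+1/\log(ed)}^2$ and $\|y'\|_m^2$ has this property [2]. For nonempty closed convex $K\subset K_0$, put

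$$h_K(\xi)=\max_{(y,y')\in K}\{\langle\xi,y\rangle-\varrho(y,y')\}.$$

Let $\zeta(K)\in K$ be the mean of the maximizer for standard Gaussian $\xi$. Propose $z_i=T\zeta(K_{i-1})$, and let $K_i=\{\zeta\in K_{i-1}:\langle g_i,z_i-T\zeta\rangle\ge\gamma\}$. Once this set is empty, later proposals are arbitrary.

Suppose that $K_n\ne\varnothing$. The functions $\varphi_i=h_{K_{i-1}}-h_{K_i}$ are nonnegative. Their sum is at most $2\|\xi\|_\infty+C\lambda$, which has Gaussian $L^2$ norm at most $C\lambda$. Choose $i$ with $\mathbb E\varphi_i\le C\lambda/n$, and write $(w,w')=\zeta(K_{i-1})-\zeta(K_i)$. Strong convexity and Jensen's inequality give

$$\|w\|_1+\|w'\|_m\le C\sqrt{\lambda/n}.$$

Gaussian integration by parts gives $w=\mathbb E[\varphi_i(\xi)\xi]$. For a Euclidean unit vector $e$, split this expectation according to whether $\langle e,\xi\rangle\le3\sqrt\lambda$, and apply Cauchy–Schwarz to the tail. This yields $\|w\|_2\le C\lambda^{3/2}/n$. Hölder's inequality then gives $\|w\|_m\le C\lambda^{3/2}n^{1/m-3/2}$. Because $\zeta(K_i)\in K_i$,

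$$\gamma\le\|T(w,w')\|_m\le C\lambda^{3/2}n^{1/m-1/t-1/2}.$$

Any larger $\gamma$ forces $K_n=\varnothing$, as required. □

*Proof of Lemma 2.4.* Set

$$n=\lceil(Q/400)^{1/(1+2\alpha)}\rceil\le N,\qquad\gamma=\Gamma\rho n^{-\alpha},\qquad\ell=F(y_0)-\Delta/2 .$$

Run the search rule, rescaled to the $Z$-ball of radius $\rho$ about $\bar x$, and let $z$ denote its current proposal. Maintain a point $y$, initially $y_0$, and the number $j$ of descent steps taken so far. Put $\lambda=2/(j+2)$, query $x=(1-\lambda)y+\lambda z$, and form the known minorant

$$\psi(v)=f(x)+\langle\nabla f(x),v-x\rangle+H(v)\le F(v).$$

*Descent step.* If some $v$ satisfies $\|v-z\|_W\le\gamma$ and $\psi(v)\le\ell$, replace $y$ by $y^+=(1-\lambda)y+\lambda v$. Since $\|y^+-x\|_W\le\lambda\gamma$,

$$F(y^+)\le\psi(y^+)+\tfrac12L_W\lambda^2\gamma^2\le(1-\lambda)F(y)+\lambda\ell+\tfrac12L_W\lambda^2\gamma^2 .$$

By induction, $F(y)-\ell\le2L_W\gamma^2/(j+2)$ after $j\ge1$ descent steps.

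*Cut step.* Otherwise, separation provides $g$ with $\|g\|_{W^*}=1$ such that $\langle g,z-v\rangle\ge\gamma$ whenever $\psi(v)\le\ell$. Send $g$ to the search rule and keep $y$.

After $\lceil8L_W\gamma^2/\Delta\rceil$ descent steps we have $F(y)\le F(y_0)-\Delta/4$, and we return $y$. If $n$ cut steps occur first, no point of the ball has $F\le\ell$. Then $F(y_0)-\min F<\Delta/2$, and we return $y_0$. The query count is at most $1+n+\lceil8Qn^{-2\alpha}\rceil$. □

## 3 Accumulative norm regularization

We now assemble the method. As in [7, 12, 19], each stage keeps all earlier penalties. Our penalties are first powers of $\|\cdot\|_{Y^*}$, so their subgradients have bounded $Y$-norm everywhere.

Suppose that $f$ is $L_W$-smooth. Suppose also that $X$ is $(\Gamma_1,\alpha_1)$-searchable and $Y^*$ is $(\Gamma_2,\alpha_2)$-searchable, both relative to $W$ and up to horizon $N$. Define

$$\Delta_j=\Big(\frac34\Big)^j\frac{L_W\Gamma_1^2R^2}{N^{1+2\alpha_1}},\qquad\varepsilon_j=\frac\varepsilon{20}\Big(\frac9{10}\Big)^{j-1}.\tag{3.1}$$

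Let $J\ge0$ be the least integer with $8L_W\Gamma_2^2\Delta_J\le\varepsilon^2$.

**The method.**

1. Start at $x_0$ with the gap bound $L_W\Gamma_1^2R^2$. Apply Lemma 2.4 repeatedly, with $H=0$, $Z=X$, $\bar x=x_0$ and $\rho=R$, until the gap bound is at most $\Delta_0$. Call the result $y_0$, and set $F_0=f$.
2. For $j=1,\dots,J$, set
$$F_j=F_{j-1}+\varepsilon_j\|\cdot-y_{j-1}\|_{Y^*}.\tag{3.2}$$
Obtain $y_j$ by applying Lemma 2.4 once to $F_j$, starting at $\bar x=y_{j-1}$, with $Z=Y^*$, $\Delta=\Delta_{j-1}$ and $\rho=\Delta_{j-1}/\varepsilon_j$.
3. Return $y_J$.

**Proposition 3.1.** *If $\varepsilon\ge L_WR\,\Gamma_1\Gamma_2N^{-1-\alpha_1-\alpha_2}$, then the method uses at most $CN$ queries, with $C$ absolute, and $\|\nabla f(y_J)\|_Y\le\varepsilon$.*

## 4 Proof of the upper bounds

We check that the stages are valid, estimate the final gradient, and add up the costs. The three theorems then follow by choosing $W$ and the search rules.

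*Proof of Proposition 3.1.* For $j\ge1$, the function $F_j$ is coercive and so has a minimizer $y_j^*$. Suppose that $F_{j-1}(y_{j-1})-\min F_{j-1}\le\Delta_{j-1}$. Since $F_j\ge F_{j-1}$, with equality at $y_{j-1}$,

$$F_j(y_{j-1})-\min F_j\le\Delta_{j-1},\qquad\varepsilon_j\|y_j^*-y_{j-1}\|_{Y^*}\le\Delta_{j-1}.\tag{4.1}$$

These are the gap and radius hypotheses of Lemma 2.4. The assumption on $\varepsilon$ gives

$$Q_j=\frac{L_W\Gamma_2^2\Delta_{j-1}}{\varepsilon_j^2}\le400N^{1+2\alpha_2}\Big(\frac{25}{27}\Big)^{j-1}.\tag{4.2}$$

By induction, $F_j(y_j)-\min F_j\le\Delta_j$ for all $j$.

Let $y^*$ minimize $F_J$. Then $-\nabla f(y^*)$ is a subgradient of the total penalty at $y^*$, so $\|\nabla f(y^*)\|_Y\le\sum_j\varepsilon_j\le\varepsilon/2$. That subgradient inequality and the standard lower bound for a smooth convex function give

$$\Delta_J\ge f(y_J)-f(y^*)-\langle\nabla f(y^*),y_J-y^*\rangle\ge\frac{\|\nabla f(y_J)-\nabla f(y^*)\|_{W^*}^2}{2L_W}.$$

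By duality, $\|\cdot\|_Y\le\Gamma_2\|\cdot\|_{W^*}$. Therefore

$$\|\nabla f(y_J)\|_Y\le\varepsilon/2+\Gamma_2\sqrt{2L_W\Delta_J}\le\varepsilon.\tag{4.3}$$

In step 1, the values of $Q$ are powers of $4/3$ below $N^{1+2\alpha_1}$, so that step costs $O(N)$. Step 2 costs $O(J+N)$ by (4.2), and $J=O(\log(2N))$. □

*Proof of the upper bound in Theorem 1.2.* Take $W=X$ and $L_W=D_1L$. By duality, $\|\cdot\|_X\le D_2\|\cdot\|_{Y^*}$. Part 1 of Lemma 2.3 gives $\Gamma_1=2$, $\Gamma_2=2D_2$ and $\alpha_1=\alpha_2=0$. Apply Proposition 3.1 with $N=\lceil4D\Lambda\rceil$. □

*Proof of the upper bounds in Theorem 1.3.* Take $W=\ell_m$ or $\mathsf S_m$, with $L_W=2L$. The norms $X$ and $Y^*$ have exponents $p_-$ and $p_+$ in some order. Since $\|\cdot\|_m\le d^{\delta/2}\|\cdot\|_{p_+}$, rescaling the rule of part 2 gives the parameters $(Cd^{\delta/2},\sigma/2)$ for $p_+$.

For $p_-$ in the matrix case, use part 2 with the exponent $u\in[p_-,m]$ closest to $2$. This gives the parameters $(C,\min\{1,\sigma+\delta\}/2)$.

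For $p_-$ in the vector case, we obtain $\alpha=(\sigma+\delta)/2$ as follows. Use part 2 with $u=p_-$ if $p_-\ge2$ or $\delta=0$. Use part 3 if $p_-<2\le m$. Use part 4 if $p_-<m<2$.

In all cases $1+\alpha_1+\alpha_2=1/\beta$. Proposition 3.1 therefore applies with $N=\lceil C\mathcal N\rceil$, unless part 4 is used. In that case $1/\beta\ge2$ and $\mathcal N\le d$, so $N=\lceil C\mathcal N\log(2d)\rceil$ absorbs the factor $\log^{3/2}(2dN)$. □

*Proof of Theorem 1.4.* Let $K$ be the $X$-ball of radius $R$ about $x_0$. Let $F_0$ equal $f$ on $K$ and $+\infty$ elsewhere. Run $J$ stages of the form (3.2), now with

$$y_0=x_0,\qquad\varepsilon_j=\frac{\varepsilon}{2J},\qquad\Delta_j=\Big(\frac34\Big)^j\frac{D_1LR^2}2 .$$

All iterates lie in $K$. By (4.1), the difference $y_j^*-y_{j-1}$ lies in

$$\{x:\|x\|_X\le2R,\ \|x\|_{Y^*}\le\rho_j\},\qquad\rho_j=2J\Delta_{j-1}/\varepsilon .$$

Let $W$ be the norm with this unit ball. By (1.1), $f$ is $2LR\rho_j$-smooth for $W$. Apply Lemma 2.4 with $Z=W$, $\rho=1$ and $(\Gamma,\alpha)=(2,0)$. Then $Q=16J\Lambda$, so each stage costs $O(J\Lambda)$ queries.

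For the pairs of Theorem 1.3, use $Z=W=\ell_m$ or $\mathsf S_m$ instead. Hölder's inequality gives $\|y_j^*-y_{j-1}\|_m^2\le2R\rho_j$. Again $Q=O(J\Lambda)$, and now $\alpha=\sigma/2$.

It remains to remove the constraint. By the minimax theorem, there are $g_j$ with $\|g_j\|_Y\le\varepsilon_j$ such that

$$\min F_J=\min_{x\in K}\Big\{f(x)+\sum_j\langle g_j,x-y_{j-1}\rangle\Big\}.$$

By hypothesis, the function in braces attains its unconstrained minimum in $K$. It also lies below $f+\sum_j\varepsilon_j\|\cdot-y_{j-1}\|_{Y^*}$ everywhere. Hence a minimizer of $F_J$ minimizes this penalized function on the whole space.

The choice of $J$ gives $8D_1LD_2^2\Delta_J\le\varepsilon^2$. Thus the estimate (4.3) applies with $W=X$, $L_W=D_1L$, and $D_2$ in place of $\Gamma_2$. □

## 5 Deterministic lower bounds

We first construct a smooth maximum that ignores pieces late in a prescribed order. We then build the hard function from two families of functionals, and finally choose these families in $\ell_p$ and Schatten geometry.

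In Sections 5 and 6 we normalize $x_0=0$ and $L=R=1$, so that $\varepsilon\le1-\eta$. At least one query is always necessary, even for a randomized method. To see this, take $e$ with $\|e\|_{X^*}=1$. No point solves both instances $(\langle e,x\rangle\pm1)^2/(2\|e\|_Y)$.

A *block* is the subspace of vectors supported on a set $I$ of indices, or of matrices supported on $I\times I$. Restriction to a block is a contraction in every symmetric norm.

### 5.1 An ordered soft maximum and two ramps

For $i,j\in\{1,\dots,n\}$, let $[j-i]\in\{0,\dots,n-1\}$ be the residue of $j-i$ modulo $n$.

**Lemma 5.1** (Ordered soft maximum). *There is a differentiable convex $S:\mathbb R^n\to\mathbb R$ whose gradient lies in the probability simplex and is $9$-Lipschitz from $\ell_\infty$ to $\ell_1$, with the following property. Call $j$ dominated at $v$ if $v_j\le v_i-0.7\,[j-i]$ for some $i\ne j$. For each proper subset $I$ of indices there is a function $S_I$, independent of the coordinates in $I$, such that $S=S_I$ near every point where all indices in $I$ are dominated.*

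*Proof.* Indices are cyclic. For $\pi$ in the simplex, put

$$\tilde\pi_j=\sum_{k\ge0}2^{-k-1}\pi_{j-k},\qquad\Omega(\pi)=\sum_j\tilde\pi_j\log\tilde\pi_j,\qquad S(v)=\max_\pi\{\langle\pi,v\rangle-\Omega(\pi)\}.$$

The vector $\tilde\pi$ is a positive probability vector, and $\pi_j=2\tilde\pi_j-\tilde\pi_{j-1}$. Thus the map $\tilde\pi\mapsto\pi$ has $\ell_1$ operator norm at most $3$. By Pinsker's inequality, $\Omega$ is $1/9$-strongly convex for $\ell_1$. The maximizer, which equals $\nabla S(v)$, is therefore $9$-Lipschitz.

Next, $\tilde\pi_j\ge\tilde\pi_{j-1}/2$ and $\partial_j\Omega=1+\sum_{k\ge0}2^{-k-1}\log\tilde\pi_{j+k}$. Hence $\partial_j\Omega\ge\partial_{j-1}\Omega-\log2$. If the maximizer has $\pi_j>0$, optimality gives, for every $i$,

$$v_j\ge v_i+\partial_j\Omega-\partial_i\Omega\ge v_i-[j-i]\log2 .$$

Since $\log2<0.7$, an index dominated at $v$ has weight zero throughout a neighborhood of $v$. Define $S_I$ by restricting the maximum to the face where $\pi_j=0$ for all $j\in I$. □

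For functionals $z_j$ and constants $c_j$, it follows that the gradient of $x\mapsto S((\langle z_j,x\rangle+c_j)_j)$ is Lipschitz from $X$ to $Y$ with constant

$$9\max_j\|z_j\|_{X^*}\max_j\|z_j\|_Y.\tag{5.1}$$

Put $h=\eta/22$ and $\mu=\varepsilon/(1-2h)$. Then

$$(1-h)\mu>\varepsilon,\qquad\frac{(1+h)\mu}{1-8h}\le\frac{1-\eta}{1-11h}\le1-\frac\eta2.\tag{5.2}$$

Define nondecreasing convex functions $\theta$ and $\chi$ by $\theta(0)=\chi(0)=0$ and

$$\theta'(u)=\min\Big\{1,\frac{(u-h)_+}h\Big\},\qquad\chi'(w)=\min\Big\{1,\frac{(w-2h)_+}{1-8h}\Big\}.$$

For $u\ge2h$ we have $\theta(u)=u-3h/2$. Consequently,

$$\theta'(u)=\chi'(\theta(u))=1\qquad(u\ge1-4h).\tag{5.3}$$

### 5.2 The lock, the brake, and the switch

An *$n$-frame* is a list $e_1,\dots,e_n$ with $\max_j\|e_j\|_{X^*}\max_j\|e_j\|_Y\le1$. It has *margin* $A>0$ in a given norm if $\|\sum_jc_je_j\|\ge A\|c\|_1$ for all $c\in\mathbb R^n$.

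**Proposition 5.2.** *Let $X,Y$ be symmetric and $n\ge2$. Suppose that a block of size $\lfloor d/4\rfloor$ contains an $n$-frame with margin $A$ in $X^*$ and an $n$-frame with margin $B$ in $Y$. There is an absolute $c_1>0$ such that $\mathrm{Comp}^{\rm det}\ge n-1$ whenever*

$$\varepsilon\le1-\eta\qquad\text{and}\qquad\varepsilon\le c_1\eta^3AB\min\{1/n,\,AB\}.\tag{5.4}$$

*Proof.* Take four disjoint blocks. Put copies of the first frame in blocks 1 and 2, and copies of the second frame in blocks 3 and 4. An instance is specified by the following data:

- distinct frame elements $a_1,\dots,a_{n-1}$ of block 1, each with a sign;
- a vector $a$ in the span of the frame in block 2, with $\|a\|_{X^*}=1$;
- distinct frame elements $b_1,\dots,b_{n-1}$ of block 3, each with a sign.

We also fix a multiple $b$ of a frame element of block 4, with $\|b\|_Y=1$. The frame coefficients of $a$ and $b$ have $\ell_1$ norms at most $1/A$ and $1/B$, respectively. Hence

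$$\|a\|_Y=\|a\|_Y\|a\|_{X^*}\le A^{-2},\qquad\|b\|_{X^*}\le B^{-2}.\tag{5.5}$$

Put $E=\mu A/B$, $\ u=\langle a,x\rangle$, and $w=\mu\langle b,x\rangle/E$. For $j<n$, define

$$\begin{aligned}v_j&=\frac{2n}{hA}\langle a_j,x\rangle-j,&v_n&=-nu-n,\\ v_j'&=\frac{nw}h+\frac{n\mu}{h^2EB}\langle b_j,x\rangle-j,\qquad&v_n'&=0 .\end{aligned}$$

The hard function is the sum $f=f_1+f_2+f_3$ of the lock, the brake, and the switch:

$$f_1=\frac EnS(v),\qquad f_2=\frac{h^2E}nS(v'),\qquad f_3=E\big[\chi(w+\theta(u))-w\big].$$

All three are convex. With $\pi=\nabla S(v')$,

$$\nabla f_2=\sum_{j<n}\pi_j\Big(h\mu b+\frac\mu Bb_j\Big),\qquad\nabla f_3=\chi'(w+\theta(u))\big(\mu b+E\theta'(u)a\big)-\mu b.\tag{5.6}$$

*Lipschitz constant.* The functionals in $v$ have frame coefficients of $\ell_1$ norm at most $2n/(hA)$. For those in $v'$, the bound is $2n\mu/(h^2EB)$. By (5.1) and the choice of $E$, each of $\nabla f_1$ and $\nabla f_2$ has Lipschitz constant at most $36n\mu/(h^2AB)$. By (5.5) and (5.6), the constant of $\nabla f_3$ is at most

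$$\frac1{1-8h}\Big(1+\frac\mu{EB^2}\Big)\Big(\mu+\frac E{A^2}\Big)+\frac E{hA^2}=\frac1{1-8h}\Big(\mu+\frac{2\mu}{AB}+\frac\mu{(AB)^2}\Big)+\frac\mu{hAB}.$$

By (5.2), the total is at most

$$1-\frac\eta2+\frac{80\mu}{h^2AB}\max\Big\{n,\frac1{AB}\Big\}.$$

Under (5.4) with $c_1$ small, this is at most $1$.

*A nearby minimizer.* By the margin condition and the Hahn–Banach theorem, block 1 contains a point $y$ with $\|y\|_X\le1$ and $\langle a_j,y\rangle=-A$ for all $j<n$. Block 2 contains a point $\hat a$ with $\|\hat a\|_X=\langle a,\hat a\rangle=1$. Let $x^*=hy+(1-h)\hat a$, so that $\|x^*\|_X\le1$.

At $x^*$ we have $v_j=-2n-j\le v_n-j$ and $v_j'=v_n'-j$. Every $j<n$ is thus dominated by $n$ in both maxima, which gives $\nabla f_1=-Ea$ and $\nabla f_2=0$. Also $u=1-h$ and $w=0$, so (5.3) gives $\nabla f_3=Ea$. Hence $\nabla f(x^*)=0$.

*The resisting oracle.* Consider a method with at most $n-2$ queries. Append its output and pad the sequence to obtain points $x_1,\dots,x_{n-1}$. On receiving $x_i$, choose $a_i$ to maximize $\langle a_i,x_i\rangle$ among the signed unused frame elements of block 1. Choose $b_i$ in block 3 in the same way.

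Answer using the function $f^{(i)}$ obtained from $f$ by three replacements:

- $S$ becomes $S_{\{i+1,\dots,n\}}$ in $f_1$;
- $S$ becomes $S_{\{i+1,\dots,n-1\}}$ in $f_2$;
- $\theta$ becomes $0$ in $f_3$.

This function involves only data already chosen. At the end, choose $a$ orthogonal to $x_1,\dots,x_{n-1}$. This is possible because a frame spans a space of dimension $n$.

At $x_i$ we then have $u=0$ and $v_i\ge-i$. Moreover, $v_j\le v_i-(j-i)$ for $i<j\le n$, and $v'_j\le v'_i-(j-i)$ for $i<j<n$. Lemma 5.1 shows that $f=f^{(i)}$ near $x_i$. All answers are therefore consistent with $f$.

*The gradient stays large.* Suppose first that $w\le2h$ at $x_i$. Then $\chi'(w)=0$, and by (5.6) the component of $\nabla f(x_i)$ in block 4 has $Y$-norm at least $(1-h)\mu$.

If $w>2h$, then $v_i'\ge n-i$, so $n$ is dominated in $v'$ and $\sum_{j<n}\pi_j=1$. By the margin condition, the component in block 3 has $Y$-norm at least $\mu$. In both cases (5.2) gives $\|\nabla f(x_i)\|_Y>\varepsilon$. □

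### 5.3 Frames in vector and Schatten geometry

We use one standard fact about sign matrices [13]. There are an absolute integer $K$ and a constant $c>0$ such that, for every $n$, some $\xi_1,\dots,\xi_n\in\{\pm1\}^{Kn}$ satisfy

$$\Big\|\sum_jt_j\xi_j\Big\|_1\ge cKn\|t\|_2\qquad(t\in\mathbb R^n).$$

*Proof of the lower bounds in Theorem 1.3.* Let $2\le n\le c'd$, with $c'$ a small absolute constant. Consider vectors with exactly $M$ nonzero entries, each of magnitude $M^{-1/m'}$. They satisfy the frame normalization, because $1/p'+1/s=2/m'$. For $u\in\{p,r\}$, two choices give the following margins in $\ell_{u'}$.

- Disjoint supports give the margin $M^{1/m-1/u}n^{-1/u}$.
- A common support carrying the patterns $\xi_j$, with each sign repeated $M/(Kn)$ times, gives the margin $cM^{1/m-1/u}n^{-1/2}$.

For $u=p_+$, take $M\asymp d/n$ in the first choice and $M\asymp d$ in the second. The better margin is at least $c\,d^{\delta/2}n^{-\sigma/2}$. For $u=p_-$, take $M=1$ and $M=Kn$, respectively. The better margin is at least $c\,n^{-(\sigma+\delta)/2}$.

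For matrices, place these frames on the diagonal. In addition, $n$ matrix units from a single row form a frame with margin $n^{-1/2}$ in every Schatten norm. This improves the margin for $p_-$ to $c\,n^{-\min\{1,\sigma+\delta\}/2}$.

In both settings we obtain $AB\ge c\,d^{\delta/2}n^{1-1/\beta}\ge c/n$. Condition (5.4) therefore holds if $\varepsilon\le c\eta^3d^{\delta/2}n^{-1/\beta}$. Since $\mathcal N\le d$, we may take $n=\lfloor c_{p,s,\eta}\mathcal N\rfloor$. If this integer is less than $2$, the one-query lower bound suffices. □

## 6 Randomized lower bound for symmetric norms

A randomized method could expose the preceding switch with one very large query. We prevent this by drawing the functionals at random and letting the offsets grow with the query. The notation $S,h,\mu,\theta,\chi$ is unchanged.

*Proof of the lower bound in Theorem 1.2.* Multiplying the norm $Y$ by a constant does not change the complexity at a given $\Lambda$, so assume $D_1=D_2=\sqrt D$. Every suitably normalized symmetric norm lies between $\ell_\infty$ and $\ell_1$, and therefore $\sqrt D\le d$. In the matrix case, all functionals below are diagonal.

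Fix $n\ge2$ and put

$$\kappa=4n^2/h^2,\qquad k=\lceil10\kappa\rceil^8,\qquad\xi=k^{-1/8},\qquad P=2nk^3 .$$

Assume that $D\ge(n/h)^{C_1}$ for a sufficiently large absolute constant $C_1$. In particular, $P\le d$ and $\omega:=2Pk/\sqrt D\le1$.

*Random functionals.* Split a vector attaining $D_1$ into at most $2P$ pieces, each supported on at most $\lfloor d/P\rfloor$ coordinates. Some piece $e$ satisfies $\|e\|_{X^*}/\|e\|_Y\ge\sqrt D/(2P)$.

Place $k^3$ disjoint copies of $e$ in each of $n$ disjoint blocks. Let $\mathcal A_j$ consist of all signed sums of $k$ distinct copies in the $j$th block, normalized in $X^*$. Starting from a vector attaining $D_2$, construct $\mathcal B_1,\dots,\mathcal B_n$ in $n$ further blocks, normalized in $Y$. Then

$$\|g\|_{X^*}=1,\ \ \|g\|_Y\le\omega\quad(g\in\mathcal A_j),\qquad\qquad\|g\|_Y=1,\ \ \|g\|_{X^*}\le\omega\quad(g\in\mathcal B_j).\tag{6.1}$$

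Fix $b\in\mathcal B_n$. Draw $a_j\in\mathcal A_j$ for $j\le n$ and $b_j\in\mathcal B_j$ for $j<n$, independently and uniformly.

Let $\mathcal A=\bigcup_{j\le n}\mathcal A_j$ and $\mathcal B=\bigcup_{j<n}\mathcal B_j$. For $\mathcal G\in\{\mathcal A,\mathcal B\}$ and $\tau=\log|\mathcal G|$, define the known convex function

$$M_{\mathcal G}(x)=1+\frac1\tau\log\sum_{g\in\mathcal G}e^{\tau\xi\langle g,x\rangle}.$$

It exceeds $\xi\max_{g\in\mathcal G}|\langle g,x\rangle|$ by an amount between $1$ and $2$. Its gradient lies in $\xi\operatorname{conv}\mathcal G$. We claim that, for fixed $x$,

$$\Pr\big(|\langle a_j,x\rangle|>\xi M_{\mathcal A}(x)\big)\le2k^{-1/2},\tag{6.2}$$

and likewise for $b_j$ and $M_{\mathcal B}$.

To prove this, pair $x$ with the $k^3$ copies in the block, and let $t$ be the $k$th largest modulus among the results. The best signed sum is at least $kt$. A random set of $k$ copies meets the top $k$ with probability at most $1/k$. If it avoids them, the random signed sum has variance at most $kt^2$. Its modulus then exceeds $k^{3/4}t=\xi^2kt$ with probability at most $k^{-1/2}$. All signed sums have the same norm, so (6.2) follows.

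*The instance.* Put $u=\langle a_n,x\rangle$ and $w=\mu\langle b,x\rangle$. For $j<n$, define

$$\begin{aligned}v_j&=\kappa\langle a_j,x\rangle+(n-j)M_{\mathcal A},&v_n&=-nu,\\ v_j'&=nw/h+\kappa\langle b_j,x\rangle+(n-j)M_{\mathcal B}-2n,\qquad&v_n'&=0,\end{aligned}$$

and set

$$f=\frac1nS(v)+\frac{h^2}nS(v')+\Big[\chi\big(w+\theta(u-hM_{\mathcal A})\big)+hM_{\mathcal A}-w\Big].$$

The first two terms are convex because $S$ is convex and nondecreasing. The bracket is a convex function of $(w,u,M_{\mathcal A})$. It is nondecreasing in $M_{\mathcal A}$ because $\chi'\theta'\le1$, so it is also convex in $x$.

*Lipschitz constant.* Write $f(x)=\Phi(y,z)$, where $y=(\langle g,x\rangle)_{g\in\mathcal A}$ and $z=(\langle g,x\rangle)_{g\in\mathcal B\cup\{b\}}$. Each function used to build $\Phi$ has a gradient that is bounded in $\ell_1$ and Lipschitz from $\ell_\infty$ to $\ell_1$. All these constants are polynomial in $n/h$, since $\tau\le\log(n3^{k^3})$. By the chain rule, $\nabla\Phi$ is $K_1$-Lipschitz from $\ell_\infty$ to $\ell_1$ with $K_1\le(n/h)^{C_2}$, where $C_2$ is absolute.

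Move $x$ by $X$-distance $\rho$. By (6.1), $y$ moves by at most $\rho$ in $\ell_\infty$, and $z$ moves by at most $\omega\rho$. The change in $\nabla f$ has three parts, with the following bounds in $Y$.

- The part along $\mathcal A$ changes by at most $K_1\omega\rho$.
- The part along $\mathcal B\cup\{b\}$ changes by at most $K_1\omega\rho$ because of the move in $z$.
- The move in $y$ affects that part only through $\mu\chi'(w+\theta(u-hM_{\mathcal A}))\,b$. This contributes at most $(1+h)\mu\rho/(1-8h)$.

By (5.2), the Lipschitz constant is at most $1-\eta/2+2K_1\omega$. This is at most $1$ when $C_1$ is large enough.

*A nearby minimizer.* Choose $\hat a_j$ in the block of $a_j$ with $\|\hat a_j\|_X=\langle a_j,\hat a_j\rangle=1$. Put

$$x^*=(1-h)\hat a_n-\frac hn\sum_{j<n}\hat a_j .$$

Then $\|x^*\|_X\le1$. At $x^*$ we have $M_{\mathcal A}\le3$, $\ M_{\mathcal B}=2$, and $w=0$. For $j<n$ this gives $v_j\le-n-3j\le v_n-3j$ and $v_j'=v_n'-2j$. The first two terms of $f$ therefore have gradients $-a_n$ and $0$. Since $u-hM_{\mathcal A}\ge1-4h$, equation (5.3) shows that the bracket has gradient $a_n$. Hence $\nabla f(x^*)=0$.

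*Information.* Fix the random seed of a method with at most $n-2$ queries. Append its output and pad to $n-1$ points, as before. Consider the auxiliary run in which the $i$th query $x_i$ is answered using $f^{(i)}$, defined by the three replacements of Section 5.2.

In this run, $x_i$ is independent of $a_j$ and $b_j$ for $j\ge i$. By (6.2), with probability at least $1-4n^2k^{-1/2}>0.9$,

$$|\langle a_j,x_i\rangle|\le\xi M_{\mathcal A}(x_i),\qquad|\langle b_j,x_i\rangle|\le\xi M_{\mathcal B}(x_i)\qquad\text{for all }j\ge i.\tag{6.3}$$

Assume (6.3). Since $\kappa\xi\le0.1$ and both offset functions are at least $1$, we have $v_j\le v_i-0.8(j-i)$ at $x_i$ for $i<j\le n$. The same holds for $v'$ when $i<j<n$. Also $u-hM_{\mathcal A}\le0$. Thus $f=f^{(i)}$ near $x_i$, and by induction the true run coincides with the auxiliary run.

*The gradient stays large.* If $w\le2h$ at $x_i$, the component of $\nabla f(x_i)$ in the block of $b$ has $Y$-norm at least $(1-h)\mu>\varepsilon$.

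If $w>2h$, then $v_i'\ge0.9(n-i)$, so $n$ is dominated in $v'$. Some $j<n$ then has weight at least $1/n$ in $\nabla S(v')$. The component of $\nabla f(x_i)$ in the block of $b_j$ has $Y$-norm at least

$$\frac{h^2}n\Big(\frac\kappa n-n\xi\Big)>1>\varepsilon .$$

Averaging over seeds gives a fixed instance on which the method fails with probability at least $0.9$. Take $n=\lfloor hD^{1/C_1}\rfloor$, and use the one-query bound if $n<2$. We obtain

$$\mathrm{Comp}^{\rm rand}\ge\max\{1,\ hD^{1/C_1}-2\}\ge\frac{\eta}{66}D^{1/C_1}.\qquad□$$

## 7 Diagnostics

Three observations show which features of the problem the lower bounds depend on.

**Quadratics do not show the obstruction.** Let $X=\ell_p$ with $1<p<\infty$, let $Y$ be arbitrary, and let $f$ be quadratic with Hessian $A$. At a point $z$, choose $y$ with $\|y\|_{Y^*}=1$ and $\langle\nabla f(z),y\rangle=\|\nabla f(z)\|_Y$. One more query gives $Ay$, and self-adjointness yields

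$$\|Ay\|_{X^*}\le L,\qquad\langle Ay,z-x^*\rangle=\|\nabla f(z)\|_Y .$$

Sending $Ay/L$ to the rule in part 2 of Lemma 2.3 solves the problem in $O_p(\Lambda^{\max\{p,2\}})$ queries, in every dimension. For these pairs, the dimension dependence is therefore a nonlinear effect.

**Some symmetry is needed.** In the plane, the $X$-ball of radius $R$ has an $(\varepsilon/L)$-net with $O(\Lambda^2)$ points. Querying that net solves the problem, however large $D$ is. Thus the lower bound in Theorem 1.2 cannot hold for all pairs of norms.

**The hypothesis changes with the target.** If $f$ is smooth in the usual dual sense, a bound on $\|\nabla f\|_{X^*}$ certifies every weaker target, as noted in [7]. There is no conflict with Theorem 1.2, where the Lipschitz condition is assumed only in the target norm.

## 8 Related work

We compare with the literature on small gradients and mismatched geometries, and then record the origins of our tools.

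Regularization for small gradients goes back to Nesterov [18]. Diakonikolas and Guzmán [6] developed it for general norms. Accumulating regularizers appear in [1, 12] and, for $\ell_p$ geometry, in [7, 19]. The non-Euclidean results in [6, 7, 10, 19, 21] all assume smoothness from a norm to its dual. Yang and Yang [21] also prove the matching lower exponent for fixed $p>2$. We claim no priority for the dual cases of Theorem 1.3.

In [4, 14, 16], the terms "nondual" and "mismatched" refer to objective minimization when the feasible ball and the regularity norm differ. Smoothness there is still measured between a norm and its own dual. These works obtain, up to logarithms, the faster rates that correspond to parts 3 and 4 of Lemma 2.3, including the $N^{-3}$ objective rate on the $\ell_1$ ball. They are the closest antecedents of our upper bounds. We include proofs because we need composite objectives and, in part 3, a bound without logarithms.

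Part 2 of Lemma 2.3 is mirror descent, and part 3 is a weighted form of the center-of-gravity method [17]. Part 4 follows the Steiner-point analysis of nested convex body chasing [3], whose use for acceleration appears in [14, 16]. Lemma 2.4 is an accelerated level method in the spirit of [11]. The penalties (3.2) follow the idea of Ekeland's variational principle [8].

Ordered maxima, resisting oracles, and local smoothing come from [9, 17]. Hiding functionals through concentration is also standard; see [5]. The lower-bound ingredients developed here are the switch, its combination with two chains, and the cyclic smoothing in Lemma 5.1.

## 9 Limitations and extensions

The following questions are not settled here.

- **Randomized exponents.** Theorem 1.2 covers randomized methods, but its exponent is small and not optimized. The sharp exponents in Theorem 1.3 are proved for deterministic methods only.
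- **Remaining ranges.** Theorem 1.3 leaves a logarithmic gap for non-dual vector pairs with $s>p$. It does not cover $\mathcal N>d$ or the dual endpoint $(1,\infty)$.
- **Stable problems.** We do not claim that the bounds in Theorem 1.4 are optimal.
- **Hölder gradients.** Lemma 2.1 uses the Hessian, so the Hölder classes treated in [7] require another argument.
- **Computation.** Our methods use function values, exact barycenters, and exact convex subproblems. Only oracle calls are counted.

## 10 Conclusion

For symmetric norms, when the Lipschitz condition and the target use the same norm $Y$, a dimension-free gradient guarantee exists exactly when $Y$ is within bounded distortion of $X^*$. For non-dual $\ell_p$ and Schatten pairs, any fixed improvement on the trivial bound costs a power of the dimension. Theorem 1.3 identifies that power for deterministic methods. If the radius bound also holds for all tilts of size $\varepsilon$, the cost in the dimension is at most polylogarithmic.
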